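# THE SINKHORN-KNOPP ALGORITHM WITHOUT TOTAL SUPPORT: ITERATED LOGARITHMS AND SHARP RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knight showed that on a fully indecomposable matrix the Sinkhorn-Knopp algorithm converges at the rate $\sigma_2^2$, where $\sigma_2$ is the second singular value of the limit. We extend this result to every nonnegative $m\times n$ matrix with no zero row or column, and to all positive target sums with equal totals, whether or not the targets can be met. After $k$ steps each scaling factor is asymptotic to a constant times an exponential in $k$ times powers of the first $d$ functions in the list $k,\log k,\log\log k,\ldots$. The bases, the powers and $d$ depend only on the zero pattern and the targets.

Once these factors are divided out, the scaling vectors converge linearly as functions of the $d$-fold iterated logarithm of $k$. We give the rate explicitly and show that no better rate holds for all starting vectors. We also expand the scaled matrices up to a summable remainder, and prove that $d\le\lfloor\log_2\min(m,n)\rfloor$. Square matrices of every order attain this bound.

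**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, total support, rate of convergence, iterated logarithms.

**AMS subject classifications.** 15B48, 15B51, 41A60, 65F35.

## 1. Introduction.

The usual way to give a nonnegative matrix prescribed row and column sums is to normalise its columns and rows in turn. If the matrix is fully indecomposable and the sums are all one, this Sinkhorn-Knopp (SK) algorithm produces convergent scaling vectors, and Knight [9] identified their rate of convergence. A few badly placed zeros change the picture. For the matrix

$$K_2=\begin{bmatrix}1&0&1&1\\0&1&0&1\\0&0&1&0\\0&0&0&1\end{bmatrix}$$

the scaled matrices tend to the identity and the scaling vectors diverge. We will see that after $k$ steps the $(1,3)$ entry is asymptotic to $1/(2k)$, the $(1,4)$ entry to $1/(k\log k)$, and the factor scaling the first row to a multiple of $(k\log k)^{-1/2}$.

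Our aim is a version of Knight's theorem for any nonnegative matrix without a zero row or column. After discussing earlier work in §2, we define in §3 the exponents that govern the divergence and the rate at which the renormalised vectors converge. The main result is Theorem 4.6, at the end of §4. In §5 we show that its rate is attained for some starting vector, and we determine how many logarithms can occur. Examples and consequences are in §6.

## 2. The Sinkhorn-Knopp algorithm.

Throughout, $A$ is a nonnegative $m\times n$ matrix with no zero row or column, and $\mathcal E=\{(i,j):A_{ij}>0\}$ is its pattern. The targets $p\in\mathbb R^m$ and $q\in\mathbb R^n$ are positive and have the same sum. We write $\mathcal D(x)=\operatorname{diag}(x)$, and $\mathbf 1$ for a vector of ones. From a positive vector $r_0$ the SK algorithm computes

$$c_{k+1}=\mathcal D(A^Tr_k)^{-1}q,\qquad r_{k+1}=\mathcal D(Ac_{k+1})^{-1}p. \tag{2.1}$$

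We put $A_k=\mathcal D(r_k)A\mathcal D(c_k)$ and $A_{k+1/2}=\mathcal D(r_k)A\mathcal D(c_{k+1})$. The problem is *feasible* if some nonnegative matrix supported in $\mathcal E$ has row sums $p$ and column sums $q$.

For $p=q=\mathbf 1$ an exact scaling exists if and only if $A$ has total support [11], and convergence is then linear [13]. Knight [9, Theorem 4.5] showed that for fully indecomposable $A$ the vectors $r_k$ and $c_k$ converge at the asymptotic rate $\sigma_2^2$. Qu, Galichon, Gao and Ugander [10] extended this rate to general targets when an exact scaling exists, and He [7] gives global complexity bounds in terms of a spectral gap.

For feasible problems with no exact scaling, the error in the marginal sums has order $1/k$. The lower bound is in [10] and the upper bound is due to Wang [14]. When the limit has two connected blocks, Holmes [8] finds the coefficients of $1/k$ and of $(\log k)/k^2$. In that case his expansion is finer than ours. With two blocks, however, the term in $1/(k\log k)$ seen above cannot occur.

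Iterated logarithms are known in two related settings. Haiden, Katzarkov, Kontsevich and Pandit [5] study gradient flows attached to acyclic graphs and to quiver representations, and show that their trajectories are combinations of iterated logarithms up to a bounded error. Soudry et al. [12] prove a similar statement for gradient descent on separable classification problems. Holmes cites [5] as motivation for a conjecture about several blocks.

We take from [5] the quadratic program (3.3), the idea of iterating it, and the passage to logarithmic time. For the SK algorithm we obtain a remainder that converges, its sharp rate, an expansion of the matrices $A_k$, and the sharp bound on the number of logarithms. None of these requires feasibility.

The only convergence result we need is due to Gietl and Reffel [4].

THEOREM 2.1. *(Gietl-Reffel) Under the assumptions above, both $A_k$ and $A_{k+1/2}$ converge as $k\to\infty$.*

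Let $P=\lim A_k$ and $\hat q=P^T\mathbf 1$. The structure of the limits is described in [1, 2, 3, 6]. We rederive the part that we use.

LEMMA 2.2. *The componentwise ratios $r_{k+1}/r_k$ and $c_{k+1}/c_k$ converge to positive vectors $\alpha$ and $\beta=q/\hat q$, which depend only on $\mathcal E$, $p$ and $q$. For $(i,j)\in\mathcal E$ we have $\alpha_i\beta_j\le1$, with equality if $P_{ij}>0$. If the problem is feasible then $\alpha=\mathbf 1$ and $\beta=\mathbf 1$.*

*Proof.* The ratios are $p/(A_{k+1/2}\mathbf 1)$ and $q/(A_k^T\mathbf 1)$. They are bounded away from zero, since the entries of each iterate sum to $\|p\|_1$. Hence the row and column sums of the iterates are bounded away from zero, and Theorem 2.1 gives positive limits.

On $\mathcal E$ we have $(A_{k+1})_{ij}/(A_k)_{ij}\to\alpha_i\beta_j$. This limit is at most one because $A_k$ is bounded, and it equals one if $P_{ij}>0$. In particular $1/\alpha_i=\max\{\beta_j:(i,j)\in\mathcal E\}$.

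If $Q\ge0$ is supported in $\mathcal E$ and $Q\mathbf 1=p$, then

$$\beta^TQ^T\mathbf 1\le\sum_ip_i/\alpha_i=\beta^T\hat q.$$

Now $\beta$ is the gradient at $\hat q$ of the strictly concave function $u\mapsto\sum_jq_j\log u_j$. So $\hat q$ is the unique maximiser of this function among the vectors $Q^T\mathbf 1$, and it depends only on $\mathcal E$, $p$ and $q$. In the feasible case the maximiser is $q$. □

Let $E_0=\{(i,j)\in\mathcal E:\alpha_i\beta_j=1\}$. Let $\rho$ be the largest value of $\alpha_i\beta_j$ on $\mathcal E\setminus E_0$, or zero if that set is empty. The entries of $A_k$ outside $E_0$ are $O(\rho_1^k)$ for every $\rho_1\in(\rho,1)$.

## 3. The exponents and the rate.

The divergent part of the iteration turns out to solve a smaller scaling problem in logarithmic time. We first describe a class of problems that is closed under this reduction.

A *system* $\Sigma$ consists of:

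- a Euclidean space $V$ and a linear map $M$ on it, with $\langle x,Mx\rangle>0$ for $x\ne0$;
- weights $w_i>0$ and vectors $v_i\in V$, indexed by a finite set $E$;
- a nonzero vector $b$ that is a nonnegative combination of the $v_i$.

Let $S$ be the set of indices that have a positive coefficient in at least one such combination, and let $W=\{v_i:i\in S\}^\perp$. We require the bilinear form $\langle x,Mx'\rangle$ to be symmetric on $W$. Put

$$a_i(x)=w_ie^{\langle v_i,x\rangle},\qquad g(x)=\sum_{i\in E}a_i(x)v_i-b,\qquad Y=M^{-1}(W^\perp).$$

A vector in $W\cap Y$ satisfies $\langle x,Mx\rangle=0$, so $V=Y\oplus W$. We write $\Pi_Y$ for the projection onto $Y$ along $W$, and $\Pi$ for the orthogonal projection onto $W$.

LEMMA 3.1. *Every system has the following properties.*

1. *There is $\omega\in W$ with $\langle v_i,\omega\rangle\ge1$ for all $i\notin S$.*
2. *The solutions of $\sum_{i\in S}a_i(x)v_i=b$ form a coset $\xi+W$ with $\xi\in Y$.*
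3. *Write $x=\xi+y+z$ with $y\in Y$ and $z\in W$, and put $\tau=\sum_{i\notin S}a_i(x)$ and $\delta=\|y\|+\tau$. Then $\tau\le\langle\Pi g(x),\omega\rangle$, and $\delta\to0$ whenever $g(x)\to0$.*

*Proof.* By averaging, $b=\sum_{i\in S}f_iv_i$ with every $f_i>0$.

1. If there were no such $\omega$, Gordan's theorem would give a nontrivial nonnegative combination of the $v_i$, $i\notin S$, lying in the span of the $v_i$, $i\in S$. Adding a small multiple of this relation to the representation of $b$ would enlarge $S$.

2. The solutions are the critical points of $\sum_{i\in S}(a_i(x)-f_i\langle v_i,x\rangle)$. This function is invariant under translation by $W$, and is strictly convex and coercive on $Y$.

3. Since $\Pi g=\sum_{i\notin S}a_i\Pi v_i$, the first claim follows from part 1. Thus $\tau\le C\|g\|$. With $\phi_i=\langle v_i,y\rangle$, the inner product of $g$ with $y$ then gives
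$$\sum_{i\in S}a_i(\xi)(e^{\phi_i}-1)\phi_i\le C\|g\|\,\|y\|.$$
We have $(e^\phi-1)\phi\ge\frac12|\phi|\min(|\phi|,1)$, and $\max_{i\in S}|\phi_i|$ is a norm on $Y$. Hence $\min(\|y\|,1)\le C\|g\|$. □

We keep the notation $y,z,\tau,\delta$ from now on. Let $\pi_i=a_i(\xi)$ for $i\in S$ and $\pi_i=0$ otherwise. By part 2, $\pi$ does not depend on $M$. Put $H=\sum_i\pi_iv_iv_i^T$. As $\delta\to0$ the Jacobian of $g$ is $H+O(\delta)$, and

$$a_i(x)=\pi_i(1+\langle v_i,y\rangle)+O(\delta^2)\quad(i\in S),\qquad g(x)=Hy+\sum_{i\notin S}a_i(x)v_i+O(\delta^2). \tag{3.1}$$

The map $B=M^{-1}H$ has kernel $W$ and range $Y$. Since $\langle By,Hy\rangle=\langle By,MBy\rangle$, there is a largest number $\mu(\Sigma)>0$ such that

$$\langle By,Hy\rangle\ge\mu(\Sigma)\langle y,Hy\rangle\qquad(y\in Y).$$

If $M$ is symmetric, $\mu(\Sigma)$ is the smallest positive eigenvalue of $B$.

Suppose that $S\ne E$. Let $\lambda$ minimise $\langle z,Mz\rangle$ over those $z\in W$ with $\langle v_i,z\rangle\ge1$ for all $i\notin S$. For $i\notin S$ put

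$$\kappa_i=\langle v_i,\lambda\rangle-1,\qquad \tilde w_i=a_i(\xi),\qquad\tilde v_i=\Pi v_i.$$

Let $\kappa(\Sigma)$ be the least positive $\kappa_i$, or $\infty$ if there is none. The *derived system* $\tilde\Sigma$ has weights $\tilde w_i$, vectors $\tilde v_i$, and

$$\tilde V=W,\qquad\tilde M=\Pi M|_W,\qquad\tilde E=\{i\notin S:\kappa_i=0\},\qquad\tilde b=\tilde M\lambda.$$

This is a system, because the Karush-Kuhn-Tucker conditions for $\lambda$ say that $\tilde b$ is a nonnegative combination of the $\tilde v_i$, $i\in\tilde E$. The map $\tilde M$ is symmetric. Also $\tilde H\lambda=\sum_i\tilde\pi_i\tilde v_i=\tilde M\lambda$, so $\mu(\tilde\Sigma)\le1$.

The dimension drops at each derivation, since $0\ne b\in W^\perp$. We therefore obtain a finite sequence $\Sigma=\Sigma_0,\Sigma_1,\ldots,\Sigma_d$ that ends when $S_d=E_d$. We call $d$ the *depth*. We write $\lambda_h\in V_h$ for the minimiser used in passing from $\Sigma_{h-1}$ to $\Sigma_h$, and $F_h$ for the vector $\pi$ of $\Sigma_h$.

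### 3.1. The system of a matrix.

Take $V=\mathbb R^n\times\mathbb R^m$, with elements $x=(x^c,x^r)$, and the index set $E_0$. Put

$$w_{ij}=A_{ij},\qquad\langle v_{ij},x\rangle=x^r_i+x^c_j,\qquad b=(\hat q,p),\qquad M=\begin{bmatrix}\mathcal D(\hat q)&0\\P&\mathcal D(p)\end{bmatrix}.$$

Then $S_0$ is the union of the supports of the nonnegative matrices supported in $E_0$ with row sums $p$ and column sums $\hat q$. One such matrix is $P$. For $x\ne0$,

$$\langle x,Mx\rangle=\sum_{i,j}P_{ij}\big((x_i^r)^2+x_i^rx_j^c+(x_j^c)^2\big)>0.$$

For $x\in W$ we have $Mx=(\mathcal D(\hat q)x^c,0)$, so the form is symmetric on $W$. We have thus defined a system $\Sigma_0$.

Put

$$x_k=(\log c_k-k\log\beta,\ \log r_k-k\log\alpha). \tag{3.2}$$

Then $a(x_k)$ is the restriction of $A_k$ to $E_0$, so $g(x_k)\to0$. Lemma 3.1 gives $P=\pi$. In particular neither $P$ nor $\Sigma_0$ depends on $r_0$.

The derived systems are most easily described by directed graphs $\Gamma_h$, $h\ge1$.

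- The vertices of $\Gamma_h$ are the connected components of the bipartite graph on the rows and columns with edge set $S_0\cup\dots\cup S_{h-1}$.
- The *mass* $|U|$ of a vertex is the sum of $p_i$ over its rows, which is also the sum of $\hat q_j$ over its columns.
- Each $(i,j)\in E_{h-1}\setminus S_{h-1}$ is an arc from the vertex containing row $i$ to the vertex containing column $j$.

The space $V_h$ is identified with the functions $z$ on the vertices, by setting $x^r_i=z(U)$ and $x^c_j=-z(U)$ on the rows and columns of $U$. The quadratic form becomes $\sum_U|U|z(U)^2$. By Lemma 3.1 the graph $\Gamma_h$ is acyclic, and for $h\le d$ the function $\lambda_h$ solves

$$\text{minimise }\sum_U|U|\lambda(U)^2\quad\text{subject to}\quad\lambda(U)-\lambda(U')\ge1\text{ for each arc }U\to U'. \tag{3.3}$$

This is the weight grading of [5, §2.1]. The set $E_h$ consists of the arcs where equality holds. Call a nonnegative function on $E_h$ a *flow* if its net outflow from each vertex $U$ is $|U|\lambda_h(U)$. Then $S_h$ is the union of the supports of the flows. The process stops at the first graph with no arcs, which is $\Gamma_{d+1}$.

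Thus $d$ and $\lambda_1,\ldots,\lambda_d$ depend only on $\mathcal E$, $p$ and $q$. We write $\lambda^r_{h,i}$ and $\lambda^c_{h,j}$ for the values of $\lambda_h$ at the vertices containing row $i$ and column $j$.

Applying part 2 of Lemma 3.1 at each level shows that some diagonal scaling of $A$ equals $P$ on $S_0$ and restricts to a flow on each of $S_1,\ldots,S_d$. These flows are uniquely determined, and they are $F_1,\ldots,F_d$.

We can now define the rate. Let $\sigma$ be the largest singular value of $\mathcal D(p)^{-1/2}P\mathcal D(\hat q)^{-1/2}$ that is less than one, or zero if there is none. If $d\ge1$, put $\mu=\mu(\Sigma_d)$ and $\kappa=\kappa(\Sigma_{d-1})$. Explicitly, $\mu$ is the smallest positive eigenvalue of the weighted Laplacian form

$$\sum_{U\to U'}F_d(U\to U')\,\big(z(U)-z(U')\big)^2$$

relative to $\sum_U|U|z(U)^2$, and $\kappa$ is the least positive slack in (3.3) for $h=d$. Set

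$$\theta=\begin{cases}\max(\sigma^2,\rho),&d=0,\\ \exp(-\min(\mu,\kappa)),&d\ge1.\end{cases} \tag{3.4}$$

## 4. The rate of convergence.

Let $\ell_0(t)=t$ and $\ell_h=\log\ell_{h-1}$. The derivatives are $\dot\ell_0=1$ and $\dot\ell_h=1/(\ell_0\cdots\ell_{h-1})$.

We first study a differential equation for an arbitrary system $\Sigma_0$ of depth $d\ge1$, and then show that the interpolated SK iterates satisfy it. All curves are defined for large $t$, and are continuous and piecewise continuously differentiable.

Put $\gamma_*=\min(\mu(\Sigma_d),\kappa(\Sigma_{d-1}))\le1$ and fix $\gamma\in(0,\gamma_*)$. For $0\le h\le d$ let

$$R_h(t)=\dot\ell_{d-h}(t)\,e^{-\gamma\ell_{d-h}(t)}.$$

Each $R_h$ is integrable at infinity. For $h<d$ we have $R_h(t)=R_{h+1}(\log t)/t$, $R_h=O(1/t)$ and $t^{-2}=O(R_h)$.

An *orbit* of $\Sigma_h$ is a curve $x(t)$ in $V_h$ along which, in the notation of that system, $\delta\to0$ and

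$$M(\dot x-\zeta)=-g(x)+\eta,\qquad\eta=O(\delta^2+t^{-2}),\qquad\zeta(t)\in V_d,\qquad\zeta=O(R_h). \tag{4.1}$$

The *drift* $\zeta$ is zero for the SK algorithm itself. We need it in §5.

LEMMA 4.1. *In any system $\Sigma$, let $y(t)\in Y$ satisfy $\dot y=-By+o(\|y\|)+O(\nu)$, where $\nu(t)>0$ and $\liminf\dot\nu/\nu>-\mu(\Sigma)$. Then $y=O(\nu)$.*

*Proof.* By the definition of $\mu(\Sigma)$, the function $N=\langle y,Hy\rangle^{1/2}/\nu$ satisfies $\dot N\le-cN+C$ for almost all large $t$, with $c>0$. So it is bounded. □

Along an orbit, the component $y$ is controlled by the terms that vanish in the limit.

LEMMA 4.2. *Let $h<d$. There are vectors $y^{(i)}\in Y$, depending only on $\Sigma_h$, such that along every orbit of $\Sigma_h$*

$$\delta=O(t^{-1}),\qquad\dot y=O(t^{-2}),\qquad y=\sum_{i\notin S}a_i(x)y^{(i)}+O(t^{-2}).$$

*Proof.* Since $\dot x\to0$, the function $\nu=\tau+1/t$ satisfies $\dot\nu=o(\nu)$. The drift lies in $W$, so (3.1) and (4.1) give

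$$\dot y=-By-\Pi_YM^{-1}\sum_{i\notin S}a_iv_i+O(\delta^2+t^{-2}). \tag{4.2}$$

By Lemma 4.1, $y=O(\nu)$. Hence $\delta$ and $\dot x$ are $O(\nu)$, and $\eta=O(\nu^2)$.

Put $\chi=\Pi_YM^{-1}g(x)$, so that $\dot y=-\chi+O(\nu^2)$. The Jacobian of $g$ is $H+O(\nu)$, and therefore

$$\dot\chi=B\dot y+O(\nu^2)=-B\chi+O(\nu^2).$$

Lemma 4.1 now shows that $\chi$ and $\dot y$ are $O(\nu^2)$.

Applying $\Pi$ to (4.1) gives $\tilde M(\dot z-\zeta)=-\Pi g+\Pi\eta$. Consequently

$$\dot\tau=\sum_{i\notin S}a_i\langle v_i,\dot y+\dot z\rangle=-\langle\Pi g,\tilde M^{-1}\Pi g\rangle+O\big(\tau(\nu^2+\|\zeta\|)\big).$$

By Lemma 3.1, $\|\Pi g\|\ge\tau/\|\omega\|$. So for some $c>0$ and all large $t$,

$$\frac{d}{dt}\tau^{-1}\ge c-C(t^{-2}+\|\zeta\|)\tau^{-1}.$$

As $t^{-2}+\|\zeta\|$ is integrable, an integrating factor gives $\tau=O(1/t)$. This proves the first two estimates. The third follows from (4.2), because $B$ is invertible on $Y$. □

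Next we pass to logarithmic time. A prime denotes differentiation with respect to $s=\log t$.

LEMMA 4.3. *Let $x$ be an orbit of $\Sigma_h$, where $h<d$, and let $0<\epsilon<\min(1,\kappa(\Sigma_h))$. Then $\tilde x(s)=z(e^s)+s\lambda_{h+1}$ is an orbit of $\Sigma_{h+1}$ with drift $\tilde\zeta(s)=t\zeta(t)$, and*

$$\tilde M(\tilde x'-\tilde\zeta)=-\tilde g(\tilde x)+O(e^{-\epsilon s}). \tag{4.3}$$

*Moreover $a_i(x)=t^{-1}\tilde a_i(\tilde x)+O(t^{-2})$ for $i\in\tilde E$, and $a_i(x)=O(t^{-1-\epsilon})$ for $i\notin S\cup\tilde E$.*

*Proof.* For $i\notin S$ put $u_i(s)=\tilde w_i\exp(\langle\tilde v_i,\tilde x(s)\rangle-\kappa_is)$. Then $ta_i(x)=u_ie^{\langle v_i,y\rangle}$. Applying $t\Pi$ to (4.1) gives

$$\tilde M(\tilde x'-\tilde\zeta)=\tilde b-\sum_{i\notin S}u_ie^{\langle v_i,y\rangle}\tilde v_i+t\Pi\eta. \tag{4.4}$$

By Lemma 4.2 the $u_i$ are bounded, and the right-hand side is $-G+O(e^{-s})$, where $G=\sum_{i\notin S}u_i\tilde v_i-\tilde b$.

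Consider $\Psi=\sum_{i\notin S}u_i-\langle\tilde b,\tilde x\rangle$. It is bounded below, since

$$\langle\tilde b,\tilde x\rangle=\sum_{i\in\tilde E}\tilde\pi_i\log(u_i/\tilde w_i)$$

is bounded above. Also

$$\Psi'=\langle G,\tilde x'\rangle-\sum_{i\notin S}\kappa_iu_i\le-\langle G,\tilde M^{-1}G\rangle+O(e^{-s}+\|\tilde\zeta\|).$$

The last term is integrable because $\tilde\zeta=O(R_{h+1})$, so $G$ is square integrable. Since $\tilde x'$ and the $u_i$ are bounded, $G$ is Lipschitz. Hence $G\to0$.

It follows that $\tilde x'\to0$ and $\tilde x=o(s)$. Thus $u_i=O(e^{-\epsilon s})$ whenever $\kappa_i>0$, while $u_i=\tilde a_i(\tilde x)$ for $i\in\tilde E$. This proves (4.3) and the estimates for $a_i$. Finally $\tilde g(\tilde x)\to0$, so $\tilde\delta\to0$ by Lemma 3.1. □

LEMMA 4.4. *Along every orbit of $\Sigma_0$,*

$$\dot x=-\sum_{h=1}^d\lambda_h\dot\ell_h+O(R_0),\qquad a(x)=\pi+\sum_{h=1}^dL_h\dot\ell_h+O(R_0). \tag{4.5}$$

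*The vector $L_h$ depends only on $\Sigma_0$. It agrees with $F_h$ on $S_h$, vanishes outside $S_0\cup\dots\cup S_h$, and satisfies $\sum_iL_{h,i}v_i=M\lambda_h$.*

*Proof.* We use induction on $d$. We claim that the orbit $\tilde x$ of $\Sigma_1$ satisfies

$$\tilde x'=-\sum_{h=1}^{d-1}\lambda_{h+1}\dot\ell_h(s)+O(R_1(s)),\qquad\tilde a(\tilde x)=F_1+\sum_{h=1}^{d-1}\tilde L_h\dot\ell_h(s)+O(R_1(s)).$$

For $d\ge2$ this is the inductive hypothesis. For $d=1$ we have $\tilde S=\tilde E$, and (4.3) with $\epsilon=\gamma$ gives

$$\tilde y'=-\tilde B\tilde y+O(\|\tilde y\|^2+e^{-\gamma s}).$$

By Lemma 4.1, $\tilde y=O(e^{-\gamma s})$. The same bound then holds for $\tilde a(\tilde x)-F_1$ and, by (4.3), for $\tilde x'$. This proves the claim.

Now $\dot x=\dot y+(\tilde x'-\lambda_1)/t$, with $\dot y=O(t^{-2})$, and $\dot\ell_h(\log t)/t=\dot\ell_{h+1}(t)$. The first expansion in (4.5) follows.

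For $i\in\tilde E$, Lemma 4.3 gives the second expansion with $L_{1,i}=F_{1,i}$ and $L_{h+1,i}=\tilde L_{h,i}$. For $i\notin S\cup\tilde E$ it gives $a_i=O(R_0)$: we take $\epsilon=\gamma$ if $d=1$, and any admissible $\epsilon$ if $d\ge2$. For $i\in S$ we insert these expansions in the formula for $y$ in Lemma 4.2, and use (3.1).

Finally, $\sum_i(a_i-\pi_i)v_i=g(x)=-M\dot x+O(R_0)$. Comparing the coefficients of $\dot\ell_1,\ldots,\dot\ell_d$ gives the last identity. □

We return to the system of §3.1, and now allow $d=0$. Fix $\theta_1\in(\theta,1)$ and put $\gamma=-\log\theta_1$ and $R_0=\dot\ell_d\,\theta_1^{\ell_d}$. For $d\ge1$ this agrees with the earlier notation.

A *perturbed run* is obtained from (2.1) by adding a vector $\zeta_k\in V_d$ to $(\log c_{k+1},\log r_{k+1})$ after each complete step, where $\zeta_k=O(R_0(k))$. We define $x_k$ by (3.2) as before.

LEMMA 4.5. *Along a perturbed run $\delta_k\to0$, and for every $\rho_1\in(\rho,1)$*

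$$M(x_{k+1}-x_k-\zeta_k)=-g(x_k)+O(\delta_k^2+\rho_1^k). \tag{4.6}$$

*If $d=0$ then $y_k=O(\theta_1^k)$. If $d\ge1$ then the piecewise linear interpolant of the $x_k$ is an orbit of $\Sigma_0$, with drift $\zeta_k$ on $[k,k+1)$.*

*Proof.* Each map in (2.1) reverses order and is homogeneous of degree $-1$. It is therefore nonexpansive in the maximum norm of the logarithms. So after step $K$ a perturbed run stays within $\sum_{k\ge K}\|\zeta_k\|_\infty$ of the exact run started from $r_K$. This sum tends to zero as $K\to\infty$. Hence $A_k\to P$, $\delta_k\to0$, and the entries outside $E_0$ are still $O(\rho_1^k)$.

Write $g(x_k)=(g^c,g^r)$ and $x_{k+1}-x_k-\zeta_k=(\Delta^c,\Delta^r)$. The two halves of an SK step give

$$\hat q_je^{-\Delta^c_j}=\sum_i(A_k)_{ij}=\hat q_j+g^c_j+O(\rho_1^k),$$

$$p_ie^{-\Delta^r_i}=\sum_j(A_k)_{ij}\alpha_i\beta_je^{\Delta_j^c}=p_i+g^r_i+(P\Delta^c)_i+O(\delta_k^2+\rho_1^k).$$

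Since $g(x_k)=O(\delta_k)$, taking logarithms proves (4.6).

As in [9], the linearisation is governed by singular values. Indeed,

$$H=\begin{bmatrix}\mathcal D(\hat q)&P^T\\P&\mathcal D(p)\end{bmatrix},\qquad I-B=\begin{bmatrix}0&-\mathcal D(\hat q)^{-1}P^T\\0&\mathcal D(p)^{-1}P\mathcal D(\hat q)^{-1}P^T\end{bmatrix}.$$

The lower right block of $I-B$ is stochastic, and its nonzero eigenvalues are squares of singular values of $\mathcal D(p)^{-1/2}P\mathcal D(\hat q)^{-1/2}$. Since $B$ vanishes on $W$ and is invertible on $Y$, the spectral radius of $I-B$ on $Y$ is $\sigma^2$. We deduce a discrete form of Lemma 4.1 for sequences in $Y$:

$$y_{k+1}=(I-B)y_k+o(\|y_k\|)+O(\nu_k),\quad\liminf\frac{\nu_{k+1}}{\nu_k}>\sigma^2\quad\Longrightarrow\quad y_k=O(\nu_k). \tag{4.7}$$

To see this, choose a norm on $Y$ in which $\|I-B\|$ is below the lower limit. Then $N_k=\|y_k\|/\nu_k$ eventually satisfies $N_{k+1}\le cN_k+C$ with $c<1$. The same comparison is used in [8, Lemma 3.1].

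If $d=0$, apply (4.7) to (4.6) with $\nu_k=\theta_1^k$.

If $d\ge1$, take $\nu_k=\tau_k+1/k$. Since $x_{k+1}-x_k\to0$, we have $\nu_{k+1}/\nu_k\to1$. Then (4.7) gives $y_k=O(\nu_k)$, so $\delta_k$ and $x_{k+1}-x_k$ are $O(\nu_k)$. With $\chi_k=\Pi_YM^{-1}g(x_k)$, and since $\zeta_k\in W$,

$$y_{k+1}-y_k=-\chi_k+O(\nu_k^2),\qquad\chi_{k+1}-\chi_k=B(y_{k+1}-y_k)+O(\nu_k^2).$$

A second application of (4.7) gives $\chi_k=O(\nu_k^2)$, and hence $H(x_{k+1}-x_k)=O(\nu_k^2)$. So on $[k,k+1]$ the interpolant satisfies $g(x(t))=g(x_k)+O(\nu_k^2)$. On the same interval $\tau(t)/\tau_k\to1$, so $\nu_k^2=O(\delta(t)^2+t^{-2})$. Now (4.6) gives (4.1). □

THEOREM 4.6. *Let $A$ be a nonnegative matrix with no zero row or column, let $p$ and $q$ be positive with equal sums, and let $r_0>0$. Define $\theta$ by (3.4). There are positive vectors $r_*$ and $c_*$ such that, for every $\theta_1\in(\theta,1)$,*

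$$\begin{aligned}r_{k,i}&=r_{*,i}\,\alpha_i^k\prod_{h=1}^d\ell_{h-1}(k)^{-\lambda^r_{h,i}}\,\Big(1+O\big(\theta_1^{\ell_d(k)}\big)\Big),\\ c_{k,j}&=c_{*,j}\,\beta_j^k\prod_{h=1}^d\ell_{h-1}(k)^{\lambda^c_{h,j}}\,\Big(1+O\big(\theta_1^{\ell_d(k)}\big)\Big).\end{aligned} \tag{4.8}$$

*The matrix $\mathcal D(r_*)A\mathcal D(c_*)$ agrees with $P$ on $S_0$ and with $F_h$ on $S_h$. Furthermore,*

$$A_k=P+\frac{L_1}{k}+\frac{L_2}{k\log k}+\dots+\frac{L_d}{\ell_0(k)\cdots\ell_{d-1}(k)}+O\big(\dot\ell_d(k)\,\theta_1^{\ell_d(k)}\big). \tag{4.9}$$

*The remainder is summable. The $d$ matrices $L_h$ do not depend on $r_0$, and they satisfy $L_h\mathbf 1=0$ and $L_h^T\mathbf 1=-\mathcal D(\hat q)\lambda_h^c\ne0$.*

*Proof.* If $d=0$, Lemma 4.5 shows that $A_k-P$ and $x_{k+1}-x_k$ are $O(\theta_1^k)$, and the result follows.

If $d\ge1$, Lemmas 4.4 and 4.5 apply. Since $\int_t^\infty R_0=\gamma^{-1}e^{-\gamma\ell_d(t)}$, integrating the first expansion in (4.5) gives

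$$x(t)+\sum_{h=1}^d\lambda_h\ell_h(t)=x_*+O(e^{-\gamma\ell_d(t)}). \tag{4.10}$$

Exponentiating gives (4.8). The second expansion in (4.5) gives (4.9), since the entries outside $E_0$ decay geometrically. The row and column sums of $L_h$ are read from $M\lambda_h=(-\mathcal D(\hat q)\lambda_h^c,0)$.

For $(i,j)\in S_h$, the difference $\lambda^r_{l,i}-\lambda^c_{l,j}$ is one if $l\le h$ and zero if $l>h$. So (4.8) gives $(A_k)_{ij}\sim r_{*,i}A_{ij}c_{*,j}\,\dot\ell_h(k)$. Comparison with (4.5) identifies the constant. □

If $A$ is fully indecomposable and $p=q=\mathbf 1$, then $\alpha=\beta=\mathbf 1$, $d=0$ and $\theta=\sigma_2^2$, and we recover Knight's rate. In general (4.8) is again a statement of linear convergence, with time measured by $\ell_d(k)$.

## 5. Sharpness.

We first show that $\theta$ cannot be lowered.

THEOREM 5.1. *Let $A$, $p$ and $q$ be as in Theorem 4.6, and suppose that $\theta>0$. For some positive $r_0$, the relative errors in (4.8) are not all $o(\theta^{\ell_d(k)})$.*

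*Proof.* Suppose that they are all $o(\theta^{\ell_d(k)})$ for every $r_0$. We begin with two simple cases.

Let $d=0$ and $\theta=\rho$. Then $A_k=P+o(\rho^k)$ on $E_0$. As $A_k$ and $P$ have the same row sums, the entries outside $E_0$ are $o(\rho^k)$ too. But by (4.8) one of them is asymptotic to a positive multiple of $\rho^k$.

Let $d=1$ and $\gamma_*=1$. Applying the hypothesis to the runs started from $r_0$ and from $r_1$ shows that $\lambda_1\log(1+1/k)=o(1/k)$, which is false. We exclude both cases from now on.

Next let $d\ge1$, and consider a perturbed run. Let $X(s)$, where $s=\ell_d(t)$, be the orbit of $\Sigma_d$ obtained by $d$ applications of Lemma 4.3. It is the image of the left-hand side of (4.10) under a fixed linear map, the composite of the projections $V_h\to V_{h+1}$ along $Y_h$. The proof of (4.10) covers perturbed runs, so $X=X_*+O(e^{-\gamma s})$.

We examine (4.4) at the last application, where a tilde refers to $\Sigma_d$. We have

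$$u_i=C_ie^{-\kappa_is}(1+O(e^{-\gamma s})),\qquad C_i>0.$$

Lemma 4.2 then gives $y=e^{-s}(y_*+O(e^{-\epsilon s}))$ for some $y_*$ and some $\epsilon>0$. The last term of (4.4) is $O(e^{-s})$ if $d=1$, in which case $\gamma_*<1$. It is $O(e^{-2s})$ if $d\ge2$, by (4.3) at the previous level. Since $\gamma_*\le\min(1,\kappa)$, there are a vector $f$ and an $\epsilon>0$ such that

$$\tilde M(X'-\tilde\zeta)=-\tilde g(X)+e^{-\gamma_*s}\big(f+O(e^{-\epsilon s})\big). \tag{5.1}$$

Suppose that the $\zeta_k$ eventually vanish. The tail of the run is then an exact run with a shifted index. The shift and the interpolation change (4.10) by a constant plus $O(1/t)$, and $1/t=o(e^{-\gamma_*s})$ outside the excluded case. So our hypothesis gives

$$X=X_*+o(e^{-\gamma_*s}). \tag{5.2}$$

If $\kappa<\mu$, then $f=-\sum_{\kappa_i=\kappa}C_i\tilde v_i$, which is nonzero because $\langle f,\lambda_d\rangle<0$. Take an exact run and integrate (5.1) over $[s,\infty)$. As $\tilde g(X_*)=0$, (5.2) forces $f=0$, a contradiction.

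Two cases remain: $d\ge1$ with $\gamma_*=\mu$, and $d=0$ with $\theta=\sigma^2>\rho$. In both we take $\theta_1=\theta^{3/4}$ and

$$\zeta_k=\iota_kR_0(k)\psi,\qquad\iota_k\in\{-1,0,1\},$$

with no perturbation for small $k$. We choose $\psi$, and a real number $\Theta_k$ determined by $k$ and $x_k$, as follows.

If $d\ge1$, let $\tilde B\psi=\mu\psi$ and $\langle\psi,\tilde M\psi\rangle=1$. Put $\phi(s)=\langle\tilde M\psi,X-\tilde\xi\rangle=\langle\tilde M\psi,\tilde y\rangle$. Since $\tilde y=O(e^{-3\mu s/4})$, equations (3.1) and (5.1) give, after decreasing $\epsilon$,

$$(e^{\mu s}\phi)'=\langle\psi,f\rangle+e^{\mu s}\langle\psi,\tilde M\tilde\zeta\rangle+O(e^{-\epsilon s}).$$

Let $\Theta_k$ be the value of $e^{\mu s}\phi$ at $s=\ell_d(k)$. Note that $\tilde\zeta\,ds=\zeta_k\,dt$ for $k\le t<k+1$.

If $d=0$, let $\phi$ be a nonzero linear functional on $Y$ with $\phi\circ(I-B)=\theta\phi$, and choose $\psi\in Y$ with $\phi(\psi)=1$. Take $\rho_1<\theta$. By Lemma 4.5,

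$$\phi(y_{k+1})=\theta\phi(y_k)+\iota_k\theta^{3k/4}+O(\theta^{3k/2}+\rho_1^k).$$

Let $\Theta_k=\theta^{-k}\phi(y_k)$.

In both cases, for every choice of the signs $\iota_k$,

$$\Theta_{k+1}-\Theta_k=\big(\ell_d(k+1)-\ell_d(k)\big)(f_0+\iota_kN_k)+\varepsilon_k, \tag{5.3}$$

where $N_k\to+\infty$, $\sum|\varepsilon_k|<\infty$, and the constant $f_0$ may depend on the run. If $\iota_k$ is eventually $1$ then $\Theta_k\to+\infty$, and if it is eventually $-1$ then $\Theta_k\to-\infty$. If it is eventually zero then $\Theta_k\to0$, by our hypothesis.

Since $\Theta_k$ depends only on the earlier signs, we can construct a single run by repeating four stages indefinitely:

1. use $\iota_k=1$ until $\Theta_k>2$;
2. use $\iota_k=0$ until $|\Theta_k|<1$;
3. use $\iota_k=-1$ until $\Theta_k<-2$;
4. use $\iota_k=0$ until $|\Theta_k|<1$.

Every stage terminates, by the three limits just found. Apply (5.3) to the resulting run. Across each stage 2, $\Theta_k$ falls by more than one, so $f_0<0$. Across each stage 4 it rises by more than one, so $f_0>0$. This contradiction completes the proof. □

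A dimension count bounds $d$ only linearly in the size of $A$. The true bound is logarithmic. To attain it we use the zero-one matrices

$$K_0=[1],\qquad K_d=\begin{bmatrix}I&K_{d-1}\\0&I\end{bmatrix}.$$

The graph of $K_2$ is the zig-zag of [5, §2.2], and the idea of doubling a graph to gain a logarithm is also due to those authors.

THEOREM 5.2. *For $A$, $p$ and $q$ as in Theorem 4.6, $2^d$ is at most the number of connected blocks of $P$. In particular $d\le\lfloor\log_2\min(m,n)\rfloor$. For every $n$, equality holds for some $n\times n$ zero-one matrix with $p=q=\mathbf 1$.*

*Proof.* We may assume that $d\ge1$. Call two arcs disjoint if they have no common endpoint, and let $n_h$ be the largest number of pairwise disjoint arcs in $\Gamma_h$. We show that $n_h\ge2n_{h+1}$ for $h<d$.

A vertex of $\Gamma_{h+1}$ is a set $\mathcal X$ of vertices of $\Gamma_h$ that is connected by arcs of $S_h$. No flow enters or leaves it, so

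$$\sum_{U\in\mathcal X}|U|\lambda_h(U)=0. \tag{5.4}$$

An arc of $\Gamma_{h+1}$ joins distinct sets $\mathcal X$ and $\mathcal X'$. In $\Gamma_h$ it joins vertices $U\in\mathcal X$ and $U'\in\mathcal X'$ with $|\lambda_h(U)-\lambda_h(U')|=1$. It suffices to find two disjoint arcs of $\Gamma_h$ inside $\mathcal X\cup\mathcal X'$.

If neither set is a singleton, each contains an arc. Otherwise we may take $\mathcal X'=\{U'\}$. By (5.4), $\lambda_h(U')=0$, so $\lambda_h(U)=\pm1$. Suppose the sign is positive, the other case being symmetric. By (5.4) again, $\lambda_h$ is negative somewhere in $\mathcal X$. It changes by exactly one across each arc of $S_h$, so $\mathcal X$ contains an arc whose ends have the values $0$ and $-1$. This arc is disjoint from the one joining $U$ and $U'$.

Since $n_d\ge1$, we have $n_1\ge2^{d-1}$. So $\Gamma_1$ has at least $2^d$ vertices. These are the connected blocks of $P$, and each contains a row and a column.

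Now take $A=K_d$ and $p=q=\mathbf 1$. The identity is the only upper triangular doubly stochastic matrix. So $P=I$, and $\Gamma_1$ is the graph of the off-diagonal entries of $K_d$ with unit masses.

Suppose that $h\le d$ and that $\Gamma_h$ is the corresponding graph of $K_{d-h+1}$, with all masses equal to $2^{h-1}$. Its arcs run from the first half of the vertices to the second half, and are indexed by the nonzero entries of $K_{d-h}$. Put $\lambda=\frac12$ on the first half and $\lambda=-\frac12$ on the second. Every constraint in (3.3) holds with equality.

The flows for $\lambda$ are the nonnegative matrices supported in the pattern of $K_{d-h}$ whose row and column sums all equal $2^{h-2}$. There is exactly one, namely $2^{h-2}I$. Its existence proves that $\lambda=\lambda_h$, and contracting its support leaves the graph of $K_{d-h}$ with masses $2^h$. By induction $K_d$ has depth $d$. For general $n$, take the direct sum of $K_{\lfloor\log_2n\rfloor}$ and an identity matrix. □

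## 6. Examples and consequences.

For $K_1$ with $p=q=r_0=\mathbf 1$ the iteration can be solved exactly:

$$(A_k)_{12}=\frac1{2k+1},\qquad r_{k,1}=\prod_{j=1}^k\frac{2j}{2j+1}=\frac{\sqrt\pi}{2\sqrt k}\Big(1-\frac3{8k}+O(k^{-2})\Big).$$

Here $d=1$, $\lambda_1=(\frac12,-\frac12)$ and $\theta=e^{-1}$. The relative error has exactly the order $\theta^{\log k}=1/k$.

For $K_d$ with $d\ge1$, the top right entry belongs to $S_d$ and carries the flow $2^{d-2}$. So for every matrix with this pattern, with $p=q=\mathbf 1$ and any starting vector,

$$(A_k)_{1,2^d}\sim\frac{2^{d-2}}{\ell_0(k)\,\ell_1(k)\cdots\ell_{d-1}(k)}.$$

For $K_2$ the exponents are $\lambda_1=\frac12(1,1,-1,-1)$ and $\lambda_2=\frac12(1,-1,1,-1)$, and $F_1$ equals $\frac12$ at the $(1,3)$ entry. This gives the statements in §1.

In infeasible problems the logarithms also appear beside exponentials. Take

$$A=\begin{bmatrix}K_2&\mathbf 1\\0&1\end{bmatrix},\qquad p=(1,1,1,1,5),\qquad q=(2,2,2,2,1).$$

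The optimality condition in the proof of Lemma 2.2 gives $\hat q=p$. Hence $\alpha_i\beta_5=1/10$ for $i\le4$, and $E_0$ is the pattern of $K_2\oplus[1]$. By (4.8), for some positive $C$ and $C'$,

$$(A_k)_{15}\sim\frac{C\,10^{-k}}{\sqrt{k\log k}},\qquad(A_k)_{45}\sim C'\,10^{-k}\sqrt{k\log k}.$$

Brossard and Leuridan [3] asked whether slow rates other than $1/k$ can occur. For the marginal error in feasible problems, [10, 14] show that they cannot. Theorem 4.6 shows that, with or without feasibility, $\|A_k-P\|$ either decays at least geometrically or is asymptotic to $\|L_1\|/k$. For individual entries there are infinitely many other rates, and (4.8) gives the rate of every entry.

For a feasible problem, the error used as a stopping criterion in [9] satisfies

$$\|A_k^T\mathbf 1-q\|_1=\sum_jq_j\Big|\sum_{h=1}^d\lambda^c_{h,j}\dot\ell_h(k)\Big|+O\big(\dot\ell_d(k)\theta_1^{\ell_d(k)}\big).$$

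Two feasible problems with the same pattern and targets therefore have error histories whose difference is summable.

Knight also proposes ranking the nodes of a graph by their scaling factors. Suppose that the connectivity matrix has no zero row or column and is used without perturbation. By (4.8), two rows with different tuples $(\alpha_i,-\lambda^r_{1,i},\ldots,-\lambda^r_{d,i},r_{*,i})$ eventually have their factors ordered as these tuples are ordered lexicographically. Only the last member of the tuple can depend on the weights of the links or on $r_0$.

## 7. Concluding remarks.

Without total support, the Jacobian of the SK iteration has neutral directions along which the scaling vectors drift. In logarithmic time the drift is governed by another scaling problem, which may have neutral directions of its own. After at most $\log_2\min(m,n)$ reductions we reach a problem with an exact solution, and its spectral gap and the slack $\kappa$ take over the role of the second singular value.

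Our results are asymptotic, and we have not bounded the number of steps needed before the expansions become accurate. Theorem 5.1 provides some starting vector that attains the rate $\theta$. A particular choice, such as $r_0=\mathbf 1$, may converge faster.
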